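# A STUDY ON SAMPLE-SIZE BARRIERS OF PAVE SPECIFICATION FOR GAUSSIAN POWER-LAW TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learnware dock should give a user with few samples a model trained on many. The Parameter Vector (PAVE) specification selects that model by the cosine between fine-tuning updates. We determine which model it selects in linearized least squares with noiseless labels, Gaussian features and power-law spectra, using uncompressed vectors. The user has $k$ samples. The dock holds one honestly trained model of the user's own task for each sample size from $k$ to $k^L$, with $L>2$ fixed. The outcome depends on the smoothness $\beta$ of the task. For $\beta\le1$, the selected model was trained on only $(1+o(1))k$ samples. For $1<\beta<2$, it was trained on $(C+o(1))k$ samples, with $C$ explicit. The ratio diverges exactly when $\beta\ge2$. We then find how far a weight decay shared by all parties can improve this when $\beta<2$. Among decays up to the top feature eigenvalue, suitable choices reach $k^{2-\delta}$ samples for any $\delta>0$, and no choice reaches $k^{2+\delta}$.

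## 1 INTRODUCTION

A *learnware* is a trained model accompanied by a *specification*, through which a dock can find it without seeing any training data (Zhou, 2016; Zhou and Tan, 2024). Suppose a user has a few labeled samples, and many developers have already solved exactly the same task. Some used slightly more data than the user has, and others used vastly more. Which model does the dock return?

The PAVE specification (Tan et al., 2025; Shi et al., 2026) represents each model and each task by the update obtained from fine-tuning a shared network. The dock compares updates by their cosine. Shi et al. (2026) analyze this rule in the neural tangent kernel (NTK) regime. They normalize the updates to cancel the influence of dataset size, argue that the rule screens out weak models, and report that the selected models can beat the user's own fine-tuning.

We find that normalization leaves a strong dependence on dataset size. A fit to $n$ samples learns roughly the first $n$ eigendirections of the task, so $n$ affects the *direction* of the update. A well-trained model contains components that the user's few-shot vector lacks, and the cosine counts them as disagreement.

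All main results hold in the Gaussian power-law model of Section 2, as $k\to\infty$:

- **A linear barrier.** We compute the limit of the ratio between the selected model's sample size and the user's. It equals 1 for $\beta\le1$, is finite for $\beta<2$, and is infinite otherwise. For $\beta<2$, identification therefore improves on the user's own risk by at most a constant factor.
- **Other similarities have the same limit.** For $\beta>1$, the limit is unchanged for every differentiable, nondegenerate, rotation-invariant similarity under which a vector is most similar to itself.
- **A quadratic barrier after tuning.** For $\beta<2$, the largest exponent of $k$ that a shared weight decay in $[0,1]$ can approach is exactly 2. Tuned PAVE can nearly square the user's risk, and cannot go beyond that exponent.

## 2 PROBLEM SETUP

In the NTK regime, an update $\tau$ changes the network output by $\langle x,\tau\rangle$, where $x$ is the tangent feature. We subtract the pre-trained output from the label. For fixed $\alpha>1$ and $\beta>0$, the task is

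$$x=(\sqrt{\lambda_i}\,\xi_i)_{i\ge1},\qquad y=\sum_i w_ix_i,\qquad \lambda_i=i^{-\alpha},\qquad \lambda_iw_i^2=i^{-1-\alpha\beta},$$

with independent $\xi_i\sim N(0,1)$. The target $w$ lies in $\ell^2$, the kernel's Hilbert space, exactly when $\beta>1$. Write $\Sigma=\mathrm{diag}(\lambda_i)$. The risk is $R(\tau)=\sum_i\lambda_i(\tau_i-w_i)^2$.

Given $n$ samples and a weight decay $\rho\in[0,1]$, the parameter vector is

$$\arg\min_\tau\ \frac1n\sum_{j=1}^n\big(\langle x^{(j)},\tau\rangle-y^{(j)}\big)^2+\rho\|\tau\|^2. \tag{1}$$

For $\rho=0$ we take the minimum-norm solution, which gradient descent from zero reaches. This case is PAVE as defined in Equation (1) of Shi et al. (2026).

Fix $L>2$. Identification has three stages, and all datasets are independent.

1. For each integer $n\in[k,k^L]$, a developer trains the minimum-norm interpolant $h_n$ on $n$ samples. The model vector $\tau_n$ is obtained by fitting the predictions of $h_n$ on those samples. These equal the labels, so $\tau_n$ is given by (1).
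2. The user computes the task vector $u$ by (1) from $k$ samples, with the same $\rho$.
3. The dock returns $h_{\hat n}$, where $\hat n$ maximizes $\cos(u,\tau_n)$.

**Notation.** Random limits are in probability. Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,\beta,L$ and the moment order. We write $A\prec B$, or $A=O_\prec(B)$, if for all $\epsilon,q>0$ we have $\Pr(|A|>k^\epsilon B)\le k^{-q}$ for large $k$, uniformly in $n$. By a union bound, such estimates hold for the whole dock at once.

## 3 METHODOLOGY

Section 3.1 describes how sample size enters a parameter vector. Section 3.2 finds the model that PAVE selects, and Section 3.3 optimizes the weight decay. Complete proofs are in the appendices.

### 3.1 SAMPLE SIZE AS A SPECTRAL FILTER

For $\gamma>0$, define

$$p_i(\gamma)=\frac{\lambda_i}{\lambda_i+\gamma},\quad \pi_i=p_i(1-p_i),\quad m(\gamma)=(p_i(\gamma)w_i)_i,\quad \|v\|_\gamma^2=\sum_i\pi_i(\gamma)v_i^2.$$

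Note that $\|v\|_\gamma\le\|v\|$. Let $\gamma_n$ be the positive solution of $\sum_ip_i(\gamma)+n\rho/\gamma=n$. In any fixed direction, a parameter vector behaves like the filtered target $m(\gamma_n)$.

**Lemma 1.** *For each $q\ge2$, all sufficiently large $n$, all $\rho\in[0,1]$, and every fixed $v$ with $\sum_i\lambda_iv_i^2<\infty$,*

$$\big\|\langle v,\tau_n-m(\gamma_n)\rangle\big\|_{L^q}\lesssim n^{-1/2}\|v\|_{\gamma_n}\|w\|_{\gamma_n}.$$

It follows that sample size measures model quality in this dock.

**Lemma 2.** *Let $\beta<2$. For each $q$ and large $n$, $\|R(h_n)\|_{L^q}\lesssim n^{-\alpha\beta}$. With probability tending to one, $R(h_n)\gtrsim n^{-\alpha\beta}$ for every $n\in[k,k^L]$.*

### 3.2 THE LINEAR BARRIER

Let $a=\gamma_k$ and $b=\gamma_n$, and set

$$W(\gamma)=\sum_ip_i(\gamma)w_i^2,\qquad K(a,b)=\sum_ip_i(a)p_i(b)w_i^2.$$

For $\beta>1$, also set $E(\gamma)=\|w\|^2-W(\gamma)$. As error scales, take $(V_a,V_b)=(W(a),W(b))$ if $\beta\le1$, and $V_a=V_b=E(a)$ if $\beta>1$.

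**Lemma 3.** *We have $\|\tau_n\|^2\le\langle w,\tau_n\rangle$, with equality if $\rho=0$, and likewise for $u$. Moreover,*

$$\begin{aligned}
\langle w,u\rangle&=W(a)+O_\prec(V_a/\sqrt k), &\langle w,\tau_n\rangle&=W(b)+O_\prec(V_b/\sqrt k),\\
\langle u,\tau_n\rangle&=K(a,b)+O_\prec(\sqrt{V_aV_b/k}), &\langle m(b),\tau_n\rangle&=K(b,b)+O_\prec(V_b/\sqrt k).
\end{aligned}$$

As $n$ grows, the numerator $K(a,b)$ of the cosine saturates at $W(a)$, while the squared norm $W(b)$ keeps increasing. Their balance determines the selected model.

**Theorem 4.** *Let $\rho=0$.*

*(i) If $\beta\le1$, then $\hat n/k\to1$. If $\beta<1$, then uniformly over the dock,*

$$\cos(u,\tau_n)=\frac{\sinh(\beta t)}{\sinh t}+o(1),\qquad t=\frac\alpha2\ln\frac nk. \tag{2}$$

*This profile decreases strictly from $\beta$ to 0.*

*(ii) If $1<\beta<2$, then $\hat n/k\to e^{s_\beta/\alpha}$, where $s_\beta$ is the unique positive root of*

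$$(\beta-1)\sinh s=e^{(\beta-1)s}-1. \tag{3}$$

*(iii) If $\beta\ge2$, then $\hat n/k\to\infty$.*

For $\beta<2$, Lemma 2 now gives $R(h_{\hat n})\gtrsim k^{-\alpha\beta}\gtrsim\mathbb ER(u)$ with probability tending to one. Yet the dock contains a model of expected risk $O(k^{-L\alpha\beta})$.

The user's samples would suffice to find such a model. Conditionally on $h_n$, its empirical risk on them is distributed as $R(h_n)\chi_k^2/k$. Direct evaluation therefore estimates every risk in the dock within a factor $1+o(1)$. The loss comes from the identification rule.

One might try replacing the cosine. For $\beta>1$, call a similarity

$$S(u,\tau)=F(\|u\|^2,\|\tau\|^2,\langle u,\tau\rangle)$$

*regular* if $S(u,\tau)\le S(u,u)$ always holds, and $F$ is differentiable at $(\|w\|^2,\|w\|^2,\|w\|^2)$ with $\partial_3F>0$ there. Examples are the cosine, the negative squared distance and every Gaussian kernel.

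**Theorem 5.** *Let $\rho=0$ and $\beta>1$. Parts (ii) and (iii) of Theorem 4 hold, with the same constants, when the dock maximizes any fixed regular similarity.*

### 3.3 THE QUADRATIC BARRIER UNDER WEIGHT DECAY

A shared weight decay makes all vectors approximate the same filtered target $m(\rho)$. This removes the directional mismatch, provided that the user has enough samples to resolve the $d=\rho^{-1/\alpha}$ retained directions.

**Theorem 6.** *Let $\beta<2$, and let $\rho=\rho_k\in[0,1]$ be deterministic with $\ln(1/\rho_k)/(\alpha\ln k)\to\nu\in[0,\infty]$.*

*(i) If $\nu<1$, then $\ln\hat n/\ln k\to1+\nu$.*

*(ii) If $\nu=1$, then $\Pr(\hat n\le k^{2+\delta})\to1$ for every $\delta>0$.*

*(iii) If $\nu>1$, then $\ln\hat n/\ln k\to1$.*

The idea for $\nu<1$ is that a developer's sampling noise has two effects on the score. It imposes a penalty of relative order $d/n$. It also aligns by chance with the user's noise, which contributes a term of order $\sqrt{d/(kn)}$ and of either sign. The two balance at $n=kd$.

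Every sequence $\rho_k$ has a subsequence along which $\nu$ exists. Theorem 6 and Lemma 2 therefore give the limit of tuning.

**Corollary 7.** *Let $\beta<2$ and $\delta>0$. For every deterministic sequence $\rho_k\in[0,1]$, with probability tending to one,*

$$\hat n\le k^{2+\delta}\quad\text{and}\quad R(h_{\hat n})\ge k^{-2\alpha\beta-\delta}.$$

*For $\rho_k=k^{-\alpha\nu}$ with $\nu<1$ sufficiently close to 1, with probability tending to one, $\hat n\ge k^{2-\delta}$ and $R(h_{\hat n})\le k^{-2\alpha\beta+\delta}$.*

## 4 EXAMPLES

**A reversed ranking.** Take $\alpha=2$, $\beta=1/2$ and $\rho=0$. Then (2) becomes

$$\cos(u,\tau_n)=\frac{\sqrt{kn}}{k+n}+o(1).$$

A model trained on $k$ samples scores $1/2$. One trained on $100k$ samples scores below $0.1$, although the learning curve has order $1/n$.

**The intermediate phase.** For $\beta=3/2$, substituting $z=e^{s/2}$ turns (3) into $(z-1)^2(z^2-2z-1)=0$. With $\alpha=2$ and $\rho=0$, the limits are:

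| $\beta$ | $\le1$ | $5/4$ | $3/2$ | $7/4$ | $\ge2$ |
|---|---|---|---|---|---|
| $\lim\hat n/k$ | $1$ | $\approx1.5$ | $1+\sqrt2$ | $\approx6.2$ | $\infty$ |

**Beyond Gaussian features.** The vanishing score of models trained on large datasets is a more general phenomenon.

**Proposition 8.** *Let $(x,y)$ be any bounded random pair with $x$ in a separable Hilbert space. Suppose that finite samples of $x$ are almost surely linearly independent and that no $\tau$ has zero mean squared error. For $\rho=0$ and fixed $k$, on the event $u\ne0$, we have $\cos(u,\tau_n)\to0$ as $n\to\infty$.*

*Proof.* On each closed ball, the risk has a positive minimum by weak compactness and lower semicontinuity. The empirical risk converges uniformly there, because the empirical second moments converge in Hilbert–Schmidt norm. Hence $\|\tau_n\|\to\infty$.

Let $\bar\tau_n=\tau_n/\|\tau_n\|$, and let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moments of $x$. Interpolation gives

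$$\langle\bar\tau_n,\Sigma\bar\tau_n\rangle\le\|\hat\Sigma-\Sigma\|+\sup y^2/\|\tau_n\|^2\to0.$$

So $\langle x',\bar\tau_n\rangle\to0$ for each of the user's $k$ features $x'$, and $u$ lies in their span. □

## 5 RELATED WORK

**Learnware.** Earlier specifications are reduced kernel mean embeddings (Wu et al., 2023; Zhou and Tan, 2024). The closest work is Shi et al. (2026), who interpret PAVE as a normalized mean embedding. For a fixed integrable feature map with nonzero mean, embeddings of two growing samples of one task have cosine tending to 1. Equation (2) shows that converged parameter vectors need not behave this way, even for an exactly linear network.

**Transferability.** Ilharco et al. (2023) use cosines of fine-tuning updates to compare tasks. Yang et al. (2026) argue that symmetric similarities cannot express directional transfer between different tasks. Our obstruction occurs when every model solves the same task.

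**Learning Curves.** Power-law assumptions and perturbation expansions for ridge regression are standard (Caponnetto and De Vito, 2007). The parameter $\gamma_n$, the rate in Lemma 2 and its saturation at $\beta=2$ are known from work on kernel learning curves (Bordelon et al., 2020; Cui et al., 2021). Dereziński et al. (2020), Cheng and Montanari (2024), and Misiakiewicz and Saeed (2024) prove related deterministic equivalents. Patil and Du (2023) relate subsampling to ridge regularization.

Lemma 1 is a version of these equivalents, in the style of the local laws of Knowles and Yin (2017). We prove it by the usual leave-one-out method in the weighted form we need, and claim no novelty for that method. The contribution is the selection laws of Theorems 4–6, for which we know of no earlier counterpart.

## 6 CONCLUSION AND DISCUSSIONS

For Gaussian power-law tasks with $\beta<2$, converged PAVE returns a model trained on $\Theta(k)$ samples, even when polynomially better models are available. A shared weight decay raises this to nearly $k^2$, and that exponent cannot be exceeded by such tuning.

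The experiments of Shi et al. (2026) use Adam, finite training budgets and low-rank updates. We do not analyze those choices, and our results do not contradict their measurements. The barriers also do not apply to all possible specifications. In particular, they leave open rules that treat users and developers differently, and scores such as the raw inner product that violate $S(u,\tau)\le S(u,u)$.

## A DETAILS ON THE SPECTRAL FILTER

We use three published facts.

- **(F1)** An $n\times2n$ standard Gaussian matrix with $n\ge2$ satisfies $\Pr(s_{\min}\le t\sqrt n)\le(4t)^{n+1}$ (Halko et al., 2011, Proposition A.3).
- **(F2)** A polynomial $f$ of degree at most two in independent standard Gaussians, or in independent uniform signs, satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$ (O'Donnell, 2014, Chapters 9 and 11).
- **(F3)** For $n$ centered Gaussian samples with covariance $\Gamma$, let $r=\operatorname{tr}\Gamma/\|\Gamma\|$. If $t\ge1$ and $r+t\le n$, then $\|\hat\Gamma-\Gamma\|\lesssim\|\Gamma\|\sqrt{(r+t)/n}$ with probability at least $1-e^{-t}$ (Koltchinskii and Lounici, 2017).

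As $\gamma\to0$, Riemann sums with mesh $\gamma^{1/\alpha}$ give $\sum_ip_i\sim c_\alpha\gamma^{-1/\alpha}$ and $\sum_i\pi_i\asymp\gamma^{-1/\alpha}$. The sequence $\gamma_n$ decreases in $n$, and its defining equation gives

$$\gamma_n\asymp\rho+n^{-\alpha},\qquad \gamma_n\sim(c_\alpha/n)^\alpha\ \text{ if }\rho n^\alpha\to0. \tag{4}$$

Let $J(\gamma)=\sum_i\lambda_iw_i^2/(\lambda_i+\gamma)^2$. Termwise computation shows

$$W'=-J,\quad \|w\|_\gamma^2=\gamma J,\quad R(m(\gamma))=\gamma^2J,\quad K(a,b)=\frac{aW(a)-bW(b)}{a-b}. \tag{5}$$

Quotients at $a=b$ are understood by continuity. The quantity $\gamma^{2-\beta}J(\gamma)$ is a Riemann sum of $x^{\alpha(2-\beta)-1}(1+x^\alpha)^{-2}$. For $\beta<2$, this function is integrable and piecewise monotone, so

$$J(\gamma)\sim c\,\gamma^{\beta-2}\quad\text{for some }c>0. \tag{6}$$

For $\beta=2$, we have $J=\sum_ii^{-1}(1+\gamma i^\alpha)^{-2}\sim\alpha^{-1}\ln(1/\gamma)$. For $\beta>2$, $J(0)$ is finite.

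*Proof of Lemma 1.* Write $\gamma=\gamma_n$. Let $z_i\in\mathbb R^n$ list the values of $\xi_i$ in the sample. For an index set $S$ with $|S|\le2$, put

$$M_S=\Big(n\rho I+\sum_{l\notin S}\lambda_lz_lz_l^\top\Big)^{-1},\quad M=M_\emptyset,\quad P_{ij}=\sqrt{\lambda_i\lambda_j}\,z_i^\top Mz_j.$$

With $y_v=\sum_i\sqrt{\lambda_i}v_iz_i$, we have $\langle v,\tau_n\rangle=y_v^\top My_w$. Each estimate below holds for every fixed moment order once $n$ is large, so products can be bounded by Hölder's inequality.

**Step 1: a priori bounds.** At least $2n$ of the first $2n+2$ indices lie outside $S$. By (F1) and (4), $n\gamma\|M_S\|$ has bounded moments.

Let $T=\sum_{l>n/4,\,l\notin S}\lambda_l\|z_l\|^2$, so that $\|T\|_{L^q}\lesssim n^{2-\alpha}$. In $M_S^{-1}$, the terms with $l\le n/4$ have total rank at most $n/4$. The sum over $l>n/4$ has at most $n/4$ eigenvalues above $4T/n$. Hence $M_S$ has at least $n/2$ eigenvalues that are at least $(n\rho+4T/n)^{-1}$.

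It follows that $1/(\gamma\operatorname{tr}M_S)$ has bounded moments. For $i\in S$, so does $1/(\gamma z_i^\top M_Sz_i)$, by independence and the negative moments of $\chi^2_{\lceil n/2\rceil}$.

**Step 2: diagonal entries.** Put $g_i=1/(z_i^\top M_{\{i\}}z_i)$ and $g=1/\operatorname{tr}M$. The Sherman–Morrison formula gives $P_{ii}=p_i(g_i)$ and $|\operatorname{tr}M_{\{i\}}-\operatorname{tr}M|\le\|M_{\{i\}}\|$. Together with (F2), this yields $\|1/g_i-1/g\|_{L^q}\lesssim1/(\gamma\sqrt n)$.

Let $D(x,y)=|x-y|/\min(x,y)$. Step 1 gives $\|D(g_i,g)\|_{L^q}\lesssim n^{-1/2}$. We also have the elementary bound

$$|p_i(x)-p_i(y)|\le\pi_i(y)D(x,y). \tag{7}$$

Define $\Psi(x)=\sum_ip_i(x)+n\rho/x$, so that $\Psi(\gamma)=n$. The trace of $MM^{-1}$ gives $n=\sum_iP_{ii}+n\rho/g$. Using (7), $p_i(g)\le p_i(\gamma)\max(1,\gamma/g)$ and $\sum_ip_i(\gamma)\le n$, we obtain $\|\Psi(g)-n\|_{L^q}\lesssim\sqrt n$. On the other hand,

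$$|\Psi(g)-\Psi(\gamma)|\ge\frac{|g-\gamma|}{\max(g,\gamma)}\Big(\sum_i\pi_i(\gamma)+\frac{n\rho}\gamma\Big)\gtrsim n\,\frac{|g-\gamma|}{\max(g,\gamma)}.$$

Both $g/\gamma$ and $\gamma/g$ have bounded moments, so $\|D(g,\gamma)\|_{L^q}\lesssim n^{-1/2}$. Since $1+D(g_i,\gamma)\le(1+D(g_i,g))(1+D(g,\gamma))$, (7) gives

$$\|P_{ii}-p_i(\gamma)\|_{L^q}\lesssim\pi_i(\gamma)/\sqrt n.$$

**Step 3: off-diagonal entries.** For $S=\{i,j\}$, two applications of Sherman–Morrison give

$$P_{ij}=\frac{\sqrt{\lambda_i\lambda_j}\;z_i^\top M_Sz_j}{(1+\lambda_i/g_i)(1+\lambda_jz_j^\top M_Sz_j)}.$$

By (F2) and Step 1, $\|z_i^\top M_Sz_j\|_{L^q}\lesssim1/(\gamma\sqrt n)$. The reciprocals of the two denominator factors have $L^q$ norms $O(\gamma/(\lambda_i+\gamma))$ and $O(\gamma/(\lambda_j+\gamma))$. Thus $\|P_{ij}\|_{L^q}\lesssim\sqrt{\pi_i\pi_j/n}$.

**Step 4: summation.** First truncate $v$ and $w$ to finite support. Then

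$$\langle v,\tau_n-m(\gamma)\rangle=\sum_iv_iw_i(P_{ii}-p_i)+\sum_{i\ne j}v_iw_jP_{ij}.$$

Step 2 and Cauchy–Schwarz bound the first sum. Multiplying each $z_i$ by an independent sign $\epsilon_i$ preserves the joint law and turns $P_{ij}$ into $\epsilon_i\epsilon_jP_{ij}$. By (F2) for the signs and then Minkowski's inequality, the second sum has $L^q$ norm

$$\lesssim\Big(\sum_{i\ne j}v_i^2w_j^2\|P_{ij}\|_{L^q}^2\Big)^{1/2}\lesssim n^{-1/2}\|v\|_\gamma\|w\|_\gamma.$$

The series $y_v$ and $y_w$ converge almost surely, so Fatou's lemma removes the truncation. □

*Proof of Lemma 2.* The model $h_n$ is the vector (1) with $\rho=0$. Let $\gamma=\gamma_n$ and $m=m(\gamma)$ for that case. By (4)–(6), $R(m)=\gamma\|w\|_\gamma^2\asymp n^{-\alpha\beta}$.

Apply Lemma 1 to coordinate vectors. Since $\sum_i\lambda_i\pi_i=\gamma\sum_ip_i^2\le\gamma n$, Minkowski's inequality bounds every $L^q$ norm of $\sum_i\lambda_i(h_{n,i}-m_i)^2$ by $O(R(m))$. This proves the upper bound.

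For the lower bound, $\Sigma(w-m)=\gamma m$ gives $R(h_n)\ge R(m)-2\gamma\langle m,h_n-m\rangle$. The last term is $O_\prec(R(m)/\sqrt n)$ by Lemma 1. □

## B DETAILS ON THE LINEAR BARRIER

*Proof of Lemma 3.* We have $\|\tau_n\|^2=y_w^\top My_w-n\rho\|My_w\|^2$, which gives the first claim.

Next, $\|w\|_a^2\le V_a$, $\|w\|_b^2\le V_b$, $V_a\le V_b$, and $\|m(b)\|_\gamma\le\|w\|_\gamma$ for every $\gamma$. Lemma 1 therefore gives the three estimates that involve only one random vector. For the fourth, write

$$\langle u,\tau_n\rangle-K(a,b)=\langle u-m(a),m(b)\rangle+\langle u,\tau_n-m(b)\rangle.$$

Apply Lemma 1 to both terms, conditioning on $u$ in the second. It remains to check $\|u\|_b^2\prec V_a$. For $\beta\le1$, use $\|u\|_b^2\le\|u\|^2\le\langle w,u\rangle$. For $\beta>1$, use $\|u\|_b\le\|w\|_b+\|u-w\|$ and $\|u-w\|^2\le\|w\|^2-\langle w,u\rangle\prec E(a)$. □

*Proof of Theorems 4 and 5.* Put $s=\ln(a/b)\ge0$. By (4), $s=\alpha\ln(n/k)+o(1)$. All asymptotics below are uniform over the dock.

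**Step 1: $\beta<1$.** For $\beta\le1$, Lemma 3 gives

$$\cos(u,\tau_n)=\frac{K(a,b)}{\sqrt{W(a)W(b)}}+O_\prec(k^{-1/2}). \tag{8}$$

For $\beta<1$, integrating (6) gives $W(\gamma)\sim c'\gamma^{\beta-1}$ with $c'=c/(1-\beta)$. Hence $(\gamma W)'=W-\gamma J\sim\beta W$, and (5) gives $K(a,b)\sim c'(a^\beta-b^\beta)/(a-b)$. Substitution proves (2).

The profile decreases strictly because $x\coth x$ increases on $(0,\infty)$. Its maximum is attained only at $t=0$, so $\hat n/k\to1$.

**Step 2: $\beta=1$.** Let $\Lambda=W(a)/c\sim\alpha\ln k$. By (5) and (6),

$$W(b)-W(a)=cs(1+o(1)),\qquad K(a,b)=W(a)-\frac{W(b)-W(a)}{e^s-1}.$$

For $s\le4$, (8) gives $\Lambda(1-\cos)=(s/2)\coth(s/2)+o(1)$. This profile increases strictly from the value 1 at $s=0$. For $s\ge4$, (8) gives $\cos\le(1+3/\Lambda)^{-1/2}+o(1/\Lambda)$, so $\Lambda(1-\cos)\ge3/2-o(1)$. Again $\hat n/k\to1$.

**Step 3: reduction to distance for $\beta>1$.** Let $S$ be regular, which includes the cosine. By Lemma 3, the three arguments of $F$ are within $O(E(a))$ of $\|w\|^2$, and $E(a)\to0$.

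The function $r\mapsto S(w,rw)$ is maximal at $r=1$, so $2\partial_2F+\partial_3F=0$ at the base point. A first-order expansion gives

$$S(u,\tau_n)=C(u)-\tfrac12\partial_3F\cdot\|u-\tau_n\|^2+o(E(a)),$$

where $C(u)$ does not depend on $n$. By Lemma 3 and (5), $\|u-\tau_n\|^2=\Delta+o(E(a))$, where

$$\Delta=W(a)+W(b)-2K(a,b)=\frac{a+b}{a-b}\int_b^aJ,\qquad E(a)=\int_0^aJ.$$

Set $\mu=\min(\beta-1,1)$. Then

$$\Delta/E(a)=\Phi(s)+o(1),\qquad \Phi(s)=\coth(s/2)\,(1-e^{-\mu s}). \tag{9}$$

For $\beta<2$, this follows from (6). For $\beta\ge2$, it follows because the average of $J$ over $[b,a]$ is $(1+o(1))J(a)$, uniformly in $0\le b\le a$.

**Step 4: minimizing $\Phi$.** If $\mu=1$, then $\Phi(s)=1+e^{-s}$ decreases strictly. For each fixed $B$, the size $\lfloor k^L\rfloor$ eventually beats all $n\le Bk$, so $\hat n/k\to\infty$.

If $\mu<1$, then $\Phi'$ has the sign of $H(s)=\mu\sinh s-e^{\mu s}+1$. Here $H(0)=0$, $H(s)\to\infty$, and $H'$ has the sign of $\ln\cosh s-\mu s$. The last function is strictly convex, vanishes at zero with negative slope, and tends to infinity.

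So $H$ has exactly one positive zero $s_\beta$. The function $\Phi$ decreases up to $s_\beta$ and then increases to 1. Uniform convergence gives $\alpha\ln(\hat n/k)\to s_\beta$. We also record that $\Phi(s_\beta)<1$. □

## C DETAILS ON THE QUADRATIC BARRIER

For Lemmas 9 and 10, assume $\beta<2$ and $\nu\le1$. Write

$$d=\rho^{-1/\alpha}=k^{\nu+o(1)}\ge1,\qquad m=m(\rho),\qquad \omega=\|w\|_\rho.$$

Then $\sum_ip_i(\rho)\asymp d$, $\omega^2\asymp\rho^{\beta-1}$ and $R(m)=\rho\omega^2$. The coordinates $d\le i\le3d$ show that $\|m\|\gtrsim\omega$. Let $v^\perp$ denote the component of $v$ orthogonal to $m$.

**Lemma 9.** *Fix $\eta_0>0$. Uniformly for $dk^{\eta_0}\le n\le k^L$, there are vectors $\ell_n$, depending only on the corresponding dataset, such that*

$$\|\tau_n-m\|\prec\omega\sqrt{d/n}\prec\|\tau_n^\perp\|_\rho,\qquad \|\tau_n-m-\ell_n\|\prec\omega d/n.$$

*For fixed $v\ne0$ in $\ell^2$, the variable $\langle v,\ell_n\rangle$ is centered, has standard deviation $\asymp\omega\|v\|_\rho/\sqrt n$, and is $O_\prec$ of that quantity. For large $k$, uniformly in $v$, it exceeds its standard deviation with probability at least $1/10$.*

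*Proof.* Let $r_j=y^{(j)}-\langle x^{(j)},m\rangle\sim N(0,\rho\omega^2)$ and $Q=(\Sigma+\rho)^{-1/2}$. Define

$$f=Q\Big(\frac1n\sum_jr_jx^{(j)}-\rho m\Big),\qquad \ell_n=Qf,\qquad B=Q(\hat\Sigma-\Sigma)Q.$$

The vector $f$ is centered, and the normal equations give $\tau_n-m=Q(I+B)^{-1}f$.

By (F2), $\|f_i\|_{L^q}\lesssim\omega\sqrt{\rho p_i/n}$, so $\|f\|\prec\omega\sqrt{\rho d/n}$. By (F3), $\|B\|\prec\sqrt{d/n}\le k^{-\eta_0/2}$. Since $\|Q\|\le\rho^{-1/2}$, both upper bounds follow.

The variable $\langle v,\ell_n\rangle$ is a centered average of independent products of two jointly Gaussian variables, with variances $\rho\omega^2$ and $\|v\|_\rho^2/\rho$. Each product has variance between $\omega^2\|v\|_\rho^2$ and twice that. The remaining claims about $\langle v,\ell_n\rangle$ follow from (F2) and the Berry–Esseen theorem.

For the lower bound, fix a small $\eta>0$ and let $h=\lceil dk^\eta\rceil$. On the block $h<i\le2h$, we have $\pi_i(\rho)\gtrsim k^{-\alpha\eta}$. Let $G$ be the vector with entries $z_i^\top r/\|r\|$ on this block. Conditionally on $r$, it is Gaussian with covariance $I-\zeta\zeta^\top$ and mean parallel to $\zeta$, for a deterministic vector $\zeta$. For every scalar $A$ and every $i$ in the block,

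$$\sqrt{\pi_i}\,(\ell_{n,i}-Am_i)=\frac{\pi_i\|r\|}{n\sqrt\rho}\,(G_i-c_i-Ac_i'),$$

where the vectors $c,c'$ are fixed given $r$.

The projection of $G$ orthogonal to $\zeta,c,c'$ is standard Gaussian in dimension at least $h-3$. Except with probability $e^{-\Omega(h)}+e^{-\Omega(n)}$, its norm is at least $\sqrt h/2$ and $\|r\|^2\ge n\rho\omega^2/2$. On this event,

$$\min_A\|\ell_n-Am\|_\rho\gtrsim k^{-\alpha\eta}\omega\sqrt{d/n}.$$

The remainder $O_\prec(\omega d/n)$ is negligible when $\alpha\eta<\eta_0/2$. Since $\eta$ is arbitrarily small, the lower bound follows. □

**Lemma 10.** *The user's vector satisfies $\|u-m\|\prec\omega\sqrt{d/k}\prec\|u^\perp\|_\rho$.*

*Proof.* For $\nu<1$, this is Lemma 9. Let $\nu=1$ and $a=\gamma_k$. By (4)–(6), the ratios $d/k$, $a/\rho$ and $\|w\|_a/\omega$ are $k^{o(1)}$. So is $(a-\rho)/a=\sum_ip_i(a)/k$.

Summing Lemma 1 over coordinates gives $\|u-m(a)\|\prec\|w\|_a$. A termwise bound gives $\|m(a)-m\|^2\le aJ(\rho)=(a/\rho)\omega^2$. This proves the upper bound.

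For the lower bound, let $m'$ and $m''$ be the restrictions of $m$ to $d<i\le2d$ and to $3d<i\le4d$. Both have norm $\asymp\omega$. The vector $v=m'/\|m'\|^2-m''/\|m''\|^2$ is orthogonal to $m$, and $\pi_i(\rho)\asymp1$ on its support. Hence $|\langle v,u\rangle|\lesssim\|u^\perp\|_\rho/\omega$.

Since $m_i(a)=m_i\big(1-(a-\rho)/(\lambda_i+a)\big)$,

$$\langle v,m(a)\rangle\ge(a-\rho)\Big(\frac1{3^{-\alpha}\rho+a}-\frac1{2^{-\alpha}\rho+a}\Big)\gtrsim\frac{(a-\rho)\rho}{a^2}=k^{o(1)}.$$

Lemma 1 gives $\langle v,u-m(a)\rangle\prec k^{-1/2}$, which completes the proof. □

*Proof of Theorem 6.* The dock maximizes $\sigma_n=\langle u,\tau_n\rangle/\|\tau_n\|$.

**Step 1: expansion of the score for $\nu\le1$.** Let $A_u$ and $A_n$ be the components of $u$ and $\tau_n$ along $m/\|m\|$. We have the exact identity

$$Y_n:=\|\tau_n\|(\sigma_n-A_u)=\langle u^\perp,\tau_n-m\rangle-\frac{A_u}{\|\tau_n\|+A_n}\|\tau_n^\perp\|^2. \tag{10}$$

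In the range of Lemma 9, both $\|\tau_n\|$ and $A_n$ are $(1+o(1))\|m\|$. By Lemma 10, $A_u\prec\|m\|$, and $A_u=(1+o(1))\|m\|$ if $\nu<1$.

Put $n_*=kd$ and $U=\omega^2/k$. Applying Lemma 9 conditionally on $u$, together with Lemma 10, gives

$$\begin{gathered}
\langle u^\perp,\ell_n\rangle\prec U\sqrt{n_*/n},\qquad
\langle u^\perp,\tau_n-m-\ell_n\rangle\prec U\,\frac{n_*}n\sqrt{d/k},\\
\|\tau_n^\perp\|^2\prec U\,\frac{n_*}n\prec\|\tau_n^\perp\|^2.
\end{gathered} \tag{11}$$

**Step 2: large sizes lose.** Fix $0<\delta<L-2$. By (10) and (11), $Y_n\prec Uk^{-\delta/2}$ for all $n\ge n_*k^\delta$.

For large $k$, the window $[n_*k^{\delta/2},2n_*k^{\delta/2}]$ lies in the dock and contains at least $k$ sizes. Given $u$, their variables $\langle u^\perp,\ell_n\rangle$ are independent. With probability tending to one, at least one exceeds its conditional standard deviation. By Lemmas 9 and 10, that deviation is at least $Uk^{-\delta/4-\epsilon}$ for any fixed $\epsilon>0$, again with probability tending to one.

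In this window, the other terms of (10) are $O_\prec(Uk^{-\delta/2})$. So one of these models has $Y_n\ge Uk^{-\delta/3}>0$. All the norms $\|\tau_n\|$ involved are asymptotically equal, so this model beats every $n\ge n_*k^\delta$. This proves (ii) and the upper bound in (i).

**Step 3: small sizes lose when $\nu<1$.** Lemma 9 now covers the whole dock. For $k\le n\le n_*k^{-\delta}$, (11) shows that the negative quadratic term in (10) exceeds both other terms by a fixed power of $k$. Hence $Y_n<0$ for all these sizes, and they lose to the model found in Step 2. This completes (i).

**Step 4: $\nu>1$.** Fix $\delta>0$. By (4), there is $\eta>0$ such that $b/a\le k^{-\eta}$ for all $n\ge k^{1+\delta}$ and large $k$. For $n=O(k)$, the ratio $a/b$ has the same asymptotics as without decay. Lemma 3 and the inequality $\|\tau_n\|^2\ge2\langle m(b),\tau_n\rangle-\|m(b)\|^2$ give

$$K(b,b)-O_\prec(V_b/\sqrt k)\le\|\tau_n\|^2\le W(b)+O_\prec(V_b/\sqrt k).$$

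We also have $K(a,b)\le W(a)$.

Suppose $\beta\le1$, so that $K(b,b)\sim\beta W(b)$. For $n\ge k^{1+\delta}$,

$$\sigma_n/\sqrt{W(a)}\le\sqrt{W(a)/(\beta W(b))}+o(1).$$

The right side tends to zero if $\beta<1$, and is at most $(1+\eta/\alpha)^{-1/2}+o(1)$ if $\beta=1$. In both cases these models lose to $n=k$, for which $\sigma_k/\sqrt{W(a)}\ge\beta-o(1)$.

Suppose instead $1<\beta<2$. For $n\ge k^{1+\delta}$, we have $K(b,b)\ge\|w\|^2-2E(b)$ and $E(b)=o(E(a))$. Therefore

$$\|w\|\sigma_n\le\|w\|^2-(1-o(1))E(a).$$

For $n=\lceil e^{s_\beta/\alpha}k\rceil$, the upper bound on the norm and (9) give

$$\|w\|\sigma_n\ge K(a,b)+\tfrac12E(b)-o(E(a))=\|w\|^2-\Big(\frac{1+\Phi(s_\beta)}2+o(1)\Big)E(a).$$

This is larger, because $\Phi(s_\beta)<1$. In every case $k\le\hat n<k^{1+\delta}$ with probability tending to one, which proves (iii). □
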